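# Deterministic Spectral Partitioning in Time $m^{1+\varepsilon}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast spectral partitioning algorithms begin from a random vertex or a random vector. We show that this randomness can be removed at the price of a constant factor. For each fixed $\varepsilon>0$, we give a deterministic algorithm that takes a connected unweighted graph with $m$ edges and, in $O(m^{1+\varepsilon})$ arithmetic operations, finds a mean-zero vector with Rayleigh quotient $O(\lambda_2)$, and hence a cut of conductance $O(\sqrt{\lambda_2})$. It approximates the $k$th eigenvalue within a constant factor in time $O(m^{1+\varepsilon}k^2)$. When few eigenvalues are comparable to $\lambda_2$, the factor for $\lambda_2$ can be brought close to 1. We also find, in time $O(m^{1+\varepsilon})$, a cut of conductance $O(\sqrt\Phi)$ whose smaller side has at least half the volume of the smaller side of any cut of conductance at most $\Phi$. All the constants depend on $\varepsilon$.

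## 1 Introduction

Spectral partitioning is a standard way to find a cut of small conductance, or to certify that none exists. One computes a vector whose Rayleigh quotient is near the second eigenvalue $\lambda_2$ of the normalized Laplacian, and sweeps over it. If the best cut has conductance $\Phi$, the result has conductance $O(\sqrt\Phi)$, whatever the size of the graph [13].

The fast versions of this method are randomized. Inverse iteration [19] and the balanced cut algorithm of Orecchia, Sachdeva, and Vishnoi [14] use random vectors. The `PageRank-Partition` algorithm of Andersen, Chung, and Lang [1], which builds on the work of Spielman and Teng [18], shows how narrow the role of randomness can be. Its PageRank computations and sweeps are deterministic, and starting vertices that work make up half the volume of any set of small conductance. Randomness serves only to select a starting vertex and a scale. However, testing one choice can take linear time, so testing all of them takes quadratic time.

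Gao et al. [9] derandomized the PageRank algorithm by matrix multiplication, in time $O(n^\omega)$ on $n$ vertices. A recent deterministic power method sparsifies a dense matrix and then tries all $n$ coordinate vectors [20]. Chuzhoy et al. [7], and later Chuzhoy [6], came close to linear time by using flows, but their guarantees lose polylogarithmic factors. We know of no published subquadratic deterministic algorithm that approximates $\lambda_2$ within a constant factor on sparse graphs.

This paper gives such an algorithm. It constructs a starting vector, with entries of both signs, and applies an operator that behaves like PageRank. There are three ingredients.

- We round a matrix with bounded absolute row and column sums to a sparse matrix, with polynomially small spectral error. Li and Vaughn [11] sparsify dense graphs deterministically in almost linear time; here the input may already be fairly sparse.
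- We reduce the search for a vector on which a matrix is large to searches in many smaller matrices of the same total order. Solutions lift back with no loss beyond the rounding error. This finds a vector that retains an $m^{-\varepsilon}$ fraction of its length whenever some vector retains an $m^{-c}$ fraction, for a constant $c=c(\varepsilon)>0$.
- We apply the search to a logarithmic power of the PageRank-like operator. The polynomial loss then becomes a constant factor in the Rayleigh quotient.

Together these give the following deterministic results for connected unweighted graphs and any fixed $\varepsilon>0$. In time $O(m^{1+\varepsilon}k^2)$ we find a $k$-dimensional space on which the Rayleigh quotient is $O(\lambda_k)$ (Corollary 1). Taking $k=2$ gives a cut of conductance $O(\sqrt{\lambda_2})$. If $\rho$ eigenvalues lie below a certain constant multiple of $\lambda_2$, and $1/m\le\delta\le1$, we approximate $\lambda_2$ within a factor $1+\delta$ in time $O(m^{1+\varepsilon}\rho^2/\delta)$ (Corollary 2).

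The search can also be made to return a vector that is spread over a large volume. This leads to a deterministic $O(m^{1+\varepsilon})$ time algorithm with the balance guarantee of `PageRank-Partition`, and with conductance $O(\sqrt\Phi)$ in place of $O(\sqrt\Phi\log m)$ (Theorem 5). The constants in the approximation guarantees are doubly exponential in $1/\varepsilon$.

## 2 Preliminaries

The input $G=(V,E)$ is connected, undirected, and unweighted, with $n$ vertices and $m$ edges. Auxiliary graphs may be disconnected and may have loops, each adding one to the degree $d(v)$. All our algorithms are deterministic, and running times count arithmetic operations and comparisons.

### 2.1 Conductance and eigenvalues

Write $\mathrm{vol}(S)=\sum_{v\in S}d(v)$, and let $\partial S$ be the set of edges leaving $S$. With $N=\mathrm{vol}(V)$, the conductance of $S$ is
$$\Phi(S)=\frac{|\partial S|}{\min(\mathrm{vol}(S),\,N-\mathrm{vol}(S))}.$$

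Give each vertex $v$ a *cloud* of $d(v)$ points, one for each incident edge. We identify a function $f$ on $V$ with the column vector in $\mathbb R^N$ that equals $f(v)$ on the cloud of $v$. Thus $\|f\|^2=\sum_v d(v)f(v)^2$. For $x\in\mathbb R^N$, averaging over each cloud gives a function $\bar x$ on $V$, and $x\mapsto\bar x$ is an orthogonal projection. Define
$$\mathcal E(f)=\sum_{\{u,v\}\in E}(f(u)-f(v))^2,\qquad \lambda(f)=\frac{\mathcal E(f)}{\|f\|^2},\qquad \lambda_k=\min_{\dim F=k}\ \max_{0\ne f\in F}\lambda(f).$$
We always have $\lambda(f)\le2$, and a connected graph has $\lambda_2\ge N^{-2}$.

If $f\perp\mathbf 1$, a sweep over $f$ finds a cut of conductance at most $\sqrt{2\lambda(f)}$ [13]. We also use the estimate behind this fact. For $p\ge0$, the sets $S_s=\{v:p(v)^2>s\}$ satisfy
$$\int_0^\infty\mathrm{vol}(S_s)\,ds=\|p\|^2,\qquad \int_0^\infty|\partial S_s|\,ds\le\sqrt{2\lambda(p)}\,\|p\|^2. \tag{1}$$

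### 2.2 Matrices and parameters

A *line* of a matrix is a row or a column, and $\chi_v$ is a coordinate vector. If the absolute row sums of $A$ are at most $a$ and its absolute column sums are at most $a'$, then
$$\|A\|\le\sqrt{aa'}. \tag{2}$$
We call $A$ *normalized* if its absolute line sums are at most 1. Such matrices are closed under products, and they increase neither $\|x\|$ nor $\|x\|_\infty$.

For symmetric $A$, the Cauchy–Schwarz inequality shows that the ratios $\|A^{j+1}x\|/\|A^jx\|$ are nondecreasing in $j$. We refer to this as *log-convexity*.

Fix an integer $r\ge2$, and set
$$B=\lceil N^{1/8^r}\rceil .$$
We write $\hat O(x)$ for $x\cdot N^{O(1/r)}$, where the constant in the exponent is absolute. The final results take $r=\Theta(1/\varepsilon)$. We assume that $N$ is large in terms of $r$, so that $B$ exceeds each fixed power of $\log N$ that occurs. Graphs of bounded size can be handled directly.

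### 2.3 Known constructions

We use four published deterministic algorithms.

**Fact 1** ([8]; [7, Section 2.2]). *For every $s$, one can build in time $O(s)$ a bounded-degree graph on $s$ vertices whose Laplacian eigenvalues on $\mathbf 1^\perp$ are at least a positive absolute constant.*

**Fact 2** ([7, Section 6.1]). *The vertices of an unweighted graph with $s$ edges can be partitioned so that at least half of the edges lie within parts, and every part induces a graph of conductance at least $(\log s)^{-O(r^2)}$. The time is $s^{1+O(1/r)+o(1)}(\log s)^{O(r^2)}$.*

**Fact 3** ([10, Section J]). *Let $L$ be the Laplacian of the complete graph on $s$ vertices with edge weights $w_uw_v$, where $w>0$, and let $0<\gamma<1/2$. Given $w$, one can build a graph with $O(s\gamma^{-4})$ edges and Laplacian $L'$ satisfying $(1-\gamma)L\preceq L'\preceq L$. The time is $s\cdot\mathrm{poly}(\log s,1/\gamma)$.*

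**Fact 4** ([7, Corollary 6.9]). *Linear systems in the Laplacian of $G$ can be solved to relative error $\xi$ in the energy norm in time $m^{1+o(1)}\log(1/\xi)$.*

## 3 Computing sparse approximations

Our algorithm multiplies matrices repeatedly, and it needs to keep them sparse.

**Theorem 1.** *There is a number $Q=\hat O(1)$ with the following property. Given a normalized matrix $A$ of order at most $N$ with $s$ nonzero entries, the algorithm* `Round` *computes in time $\hat O(s)$ a normalized matrix $\tilde A$ that has at most $Q$ nonzero entries per line and satisfies $\|A-\tilde A\|\le B^{-8}$. If $A$ is symmetric, so is $\tilde A$.*

We remove one binary digit at a time, as in discrepancy theory [12]. Deciding which entries to round up is a signing problem of the kind studied by Bilu and Linial [3]. Set
$$b=\lceil N^{2/r}\rceil,\qquad q=(6B^9)^{2^r},\qquad \Delta_*=bq^3 .$$
Both $\Delta_*$ and $q^r$ are $\hat O(1)$.

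**Lemma 1.** *Consider $s$ positions $(u_e,v_e)$ in a matrix of order at most $N^2$, with at most $\Delta$ positions in any line, where $\Delta\ge\Delta_*$. In time $\hat O(s)$ one can find signs $\sigma_e=\pm1$ such that the matrix $\sum_e\sigma_e\chi_{u_e}\chi_{v_e}^T$ has norm at most $B^{-9}\Delta$, and each of its line sums has absolute value at most $B^{-9}\Delta$.*

The proof bounds the norm by that of a diagonal matrix whose entries are explicit polynomials in the signs. It combines a sparse form of squaring, related to [17], with bucketing in the manner of Blum, Kalai, and Wasserman [4]. Short cycles were used for sparsification in a different way in [5].

**Proof of Lemma 1.** A *term* is a triple $(u,v,T)$, where $T$ is a set of sign variables. It stands for the matrix $\sigma(T)\chi_u\chi_v^T$, where $\sigma(T)=\prod_{e\in T}\sigma_e$. Number the indices from $0$, and let an *$i$-block* be an interval of the form $[jb^{r-i},(j+1)b^{r-i})$. For $i=0,\dots,r$ we construct a list of terms, with sum $A_i$, such that:

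1. each term has $|T|=2^i$, and its row and column lie in the same $i$-block;
2. each line holds at most $\Delta_i=\Delta q^i$ terms;
3. each variable occurs in at most $(2q)^i$ terms.

List 0 consists of the terms $(u_e,v_e,\{e\})$.

Given list $i<r$, sort the terms of each row into at most $b$ buckets, according to the $(i+1)$-block of the column. A term shares a variable with at most $(4q)^i$ terms, itself included. So among any $q(4q)^i$ terms of a bucket, a greedy choice finds $q$ with disjoint variable sets. Call these a *cell*, remove them, and repeat while the bucket is large enough. The number of terms left over in a row is at most $bq(4q)^i\le\Delta_i/q$. By (2), the leftover terms sum to a matrix of norm at most $\Delta_i/\sqrt q$.

For each ordered pair of distinct terms $(u,v,T)$ and $(u,v',T')$ in a cell, put $(v,v',T\cup T')$ in list $i+1$. A term of a cell appears first in $q-1$ pairs and second in $q-1$ pairs, so the three properties are maintained. All the lists are built in time $sq^{O(r)}\log N=\hat O(s)$.

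Let $A_i'$ be the sum of the terms in cells. A row has at most $\Delta_i/q$ cells, so for every choice of signs and every unit vector $x$,
$$\|A_i'x\|^2\le\frac{\Delta_i}{q}\sum_{\text{cells}}\Big(\sum_{(u,v,T)\in\text{cell}}\sigma(T)x_v\Big)^2\le\frac{\Delta_i}{q}\left(\Delta_i+x^TA_{i+1}x\right).$$
Hence the numbers $a_i=\max(1/q,\|A_i\|/\Delta_i)$ satisfy
$$a_i\le q^{-1/2}+\sqrt{1/q+a_{i+1}}\le\sqrt{6a_{i+1}}.$$
If $a_r=1/q$, it follows that $a_0\le6q^{-1/2^r}=B^{-9}$.

The matrix $A_r$ is diagonal. It therefore suffices to make the diagonal entries of $A_r/\Delta_r$, and the line sums of $A_0/\Delta$, at most $1/q$ in absolute value. These are at most $3N^2$ multilinear polynomials $y$ without constant terms. The coefficients of each are nonnegative and sum to at most 1. The coefficients involving any one variable sum to at most $\mu=2^r/\Delta$.

Order the variables, and group the monomials of $y$ by their last variable. This gives $y=\sum_e\sigma_ec_{y,e}$, where $c_{y,e}$ depends only on earlier signs. Moreover $|c_{y,e}|\le\mu$ and $\sum_ec_{y,e}^2\le\mu$. Fix the signs in order, never increasing the potential
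$$\sum_y\sum_{\pm}\prod_{e\text{ fixed}}\Big(1\pm\frac{\sigma_ec_{y,e}}{2\sqrt\mu}\Big).$$
This is possible because the two choices of the next sign average to the current value. Each monomial is evaluated once.

At the end, every product is at most $6N^2$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain
$$|y|\le2\sqrt\mu\left(\ln(6N^2)+\tfrac14\right)\le1/q.\qquad\square$$

> **`Round`$(A)$:**
> 1. Multiply $A$ by $1-B^{-8}/2$, and split it into its positive and negative parts.
> 2. Round both parts down to multiples of $2^{-p}$, where $p=\lceil3\log_2N\rceil$.
> 3. For $j=p,p-1,\dots$, while $2^j\ge\Delta_*$, do the following in each part. Apply Lemma 1 with $\Delta=2^j$ to the entries that are odd multiples of $2^{-j}$, and add $\sigma_e2^{-j}$ to each of them.
> 4. Return the difference of the parts, averaged with its transpose if $A$ is symmetric.

**Proof of Theorem 1.** Both parts stay nonnegative, and no new nonzero entries are created before the last step. Step 2, and each application of Lemma 1, changes a part by at most $B^{-9}$ in norm and in every line sum. These $O(\log N)$ changes total at most $B^{-8}/2$.

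Thus the sum of the two parts is always normalized, which justifies taking $\Delta=2^j$. The total error, including the initial scaling, is at most $B^{-8}$. After step 3 every nonzero entry is at least $1/\Delta_*$, so we may take $Q=2\Delta_*$. $\square$

A *short product* is a symmetric matrix of order $N$, given as a product of $O(\log^2N)$ normalized matrices with $\hat O(N)$ nonzero entries each. We can round each factor, multiply the factors in order while rounding after each multiplication, and finally symmetrize and round once more. Normalized matrices have norm at most 1, so the errors add. In time $\hat O(N)$ this gives a symmetric normalized matrix, with at most $Q$ nonzero entries per line, that is within $B^{-7}$ of the product.

## 4 A search result for sparse matrices

This section provides the replacement for a random starting vector. The first version finds a subspace, and will be used for eigenvalues. Set
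$$h=2\cdot8^r,\qquad c=\tfrac12\,8^{-r}4^{-h}.$$

**Theorem 2.** *Given a short product $A$ and an integer $k\ge1$, one can find in time $\hat O(Nk^2)$ either*

1. *a $k$-dimensional space on which $\|Ay\|\ge N^{-1/r}\|y\|$, or*
2. *a space $Z$ of dimension less than $k$ such that $\|Ax\|\le N^{-c}\|x\|$ for all $x\perp Z$.*

The second version finds a vector that is spread out, and will be used for balanced cuts. For $\kappa\ge0$, define
$$|y|_\kappa=\max\left(\|y\|,\sqrt\kappa\,\|y\|_\infty\right).$$

**Theorem 3.** *Let $A$ be a short product and $\kappa\ge0$. If some $f\neq0$ satisfies $\|Af\|\ge N^{-c}|f|_\kappa$, one can find in time $\hat O(N)$ a vector $y\ne0$ with $\|Ay\|\ge N^{-1/r}|y|_\kappa$.*

Both algorithms use a tree of matrices, whose root is the sparse approximation of the short product. A recursion into many smaller instances also appears in [7], where the instances are related by flows. Here they are submatrices of a power of the parent. Let $\tau=B^{-3}$.

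> **`Split`$(A)$**, for a matrix $A$ with index set $U$:
> 1. Let $H$ be the set of indices whose column has an entry of absolute value greater than $\tau$. Let $A_\circ$ be $A$ with the rows and columns in $H$ set to zero.
> 2. If $|U|\le B^2$, stop. This node is a *leaf*.
> 3. Partition $U\setminus H$ into $B$ groups of size at most $2|U|/B$, so that every row of $A_\circ$ has absolute sum at most $2/B$ within each group.
> 4. For each nonempty group $g$, let $M_g$ be $B/2$ times the principal submatrix of $A_\circ^4$ on $g$. Create a child with matrix `Round`$(M_g)$, and apply `Split` to it.

Step 3 uses the method of conditional expectations [16]. Let $w$ range over the rows of $A_\circ$, taken in absolute value, together with the constant vector $1/|U|$. Each $w$ has entries at most $B^{-2}$ and sum at most 1. Assign the indices one at a time, never increasing
$$\sum_{w,g}\ \prod_{v\text{ assigned}}\frac{1+B^2w_v\,[v\in g]}{1+Bw_v}.$$
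A uniformly random group preserves this quantity in expectation, so a suitable choice always exists. Since $1+z\ge2^z$ on $[0,1]$, at the end we have $2^{B^2w(g)}\le(N+1)Be^B$, where $w(g)=\sum_{v\in g}w_v$. Therefore $w(g)\le2/B$, as required.

Step 3 ensures that each $M_g$ is normalized, so Theorem 1 applies to it. Index sets shrink by a factor $B/2\ge\sqrt B$ at each level, so the depth is at most $h$. The index sets at one depth are disjoint, and a node takes time $\hat O(|U|)$. The whole tree is therefore built in time $\hat O(N)$. At a leaf, (2) gives
$$\|A_\circ\|\le B^2\tau=1/B. \tag{3}$$

The next lemma relates a node to its children. We extend vectors on a group by zero, and write $f_g$ for the restriction of $f$ to $g$.

**Lemma 2.** *At a node that is not a leaf, every vector $f$ satisfies*
$$\|A_\circ^2f\|^2\le2\sum_gf_g^TM_gf_g. \tag{4}$$
*Moreover, let $y$ be a vector on $g$ with $M_gy\ne0$, and let $\kappa'=2\kappa/B$. Then the* lift $z=A_\circ^2y$ *is nonzero, and*
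$$\frac{\|Az\|}{|z|_\kappa}\ge\frac{\|M_gy\|}{|y|_{\kappa'}}. \tag{5}$$

**Proof.** Cauchy–Schwarz gives $\|A_\circ^2f\|^2\le B\sum_g\|A_\circ^2f_g\|^2$, which is (4).

The columns of $A_\circ$ indexed by $g$ form a matrix $F$ with absolute row sums at most $2/B$. By (2), $\|F\|\le\sqrt{2/B}$. Since $z=A_\circ Fy$, we have $\|z\|\le\sqrt{2/B}\,\|y\|$ and $\|z\|_\infty\le(2/B)\|y\|_\infty$. Hence
$$|z|_\kappa\le\sqrt{2/B}\,|y|_{\kappa'}.$$
On the other hand, $M_gy=(B/2)F^TA_\circ z$, and $z$ vanishes on $H$. So
$$\|M_gy\|\le\sqrt{B/2}\,\|A_\circ z\|\le\sqrt{B/2}\,\|Az\|.$$
These two bounds give (5). $\square$

Passing from a node to a child will raise the norm to the fourth power, while by (5) returning to the parent costs only the rounding error. Accordingly, at depth $i$ we use the threshold
$$\theta_i=6B^{-4^{i-h}}.$$
For $i\le h$ it satisfies $\theta_i\ge6/B$ and $\theta_{i+1}=\theta_i^4/216$. Also $\theta_0+B^{-7}\le N^{-c}$.

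**Proof of Theorem 2.** Working upward, we compute one of the following at each node of depth $i$:

- (a) a $k$-dimensional space on which $\|Ay\|\ge(\tau-(h-i)B^{-8})\|y\|$;
- (b) a space $Z$ of dimension less than $k$, with $\|Ax\|\le\theta_i\|x\|$ for all $x\perp Z$.

If a child has outcome (a), lift its space. By (5) with $\kappa=0$, the lift is injective and gives (a) at the parent.

If $|H|\ge kQ^2$, greedily choose $k$ columns in $H$ with disjoint supports. This is possible because each support meets at most $Q^2$ supports. The chosen columns are orthogonal and have length at least $\tau$, so their coordinate vectors give (a).

Otherwise, each child $g$ supplies a space $Z_g$ as in (b). Let $X$ be the span of the spaces $A_\circ Z_g$ and the vectors $\chi_v$ and $A\chi_v$ for $v\in H$. Its dimension is $\hat O(k)$. We claim that every unit vector $x\perp X$ satisfies
$$\|Ax\|\le\theta_i/2. \tag{6}$$
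Both $x$ and $Ax$ vanish on $H$, so $f=Ax$ equals $A_\circ x$. At a leaf, (3) proves the claim. At any other node, $f_g\perp Z_g$ for every $g$. Log-convexity and (4) then give
$$\|f\|^6\le\|A_\circ^3x\|^2=\|A_\circ^2f\|^2\le2(\theta_{i+1}+B^{-8})\|f\|^2\le(\theta_i/2)^4\|f\|^2,$$
which proves (6).

It remains to reduce the dimension. Diagonalize the quadratic form $\|Ax\|^2-\tau^2\|x\|^2$ on $X$ by symmetric Gaussian elimination. This writes $X=X_+\oplus X_-$, with the form positive definite on $X_+$ and nonpositive on $X_-$.

If $\dim X_+\ge k$, we have (a). Otherwise let $Z=X\cap X_-^\perp$, whose dimension is less than $k$. Every $x\perp Z$ is an orthogonal sum of a vector in $X_-$ and a vector in $X^\perp$. Thus $\|Ax\|\le(\tau+\theta_i/2)\|x\|\le\theta_i\|x\|$, which is (b).

A node takes time $\hat O(|U|k^2)$. The theorem follows from the outcome at the root, after allowing for the error $B^{-7}$ in the root matrix. $\square$

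**Proof of Theorem 3.** A node with parameter $\kappa$ passes $\kappa'=2\kappa/B$ to its children. Its candidates are the nonzero lifts of their answers and, if $H\neq\emptyset$, one vector $\sum_{v\in H}\pm\chi_v$. The signs of this vector are chosen greedily, so that each signed column of $A$ has nonnegative inner product with the sum of the earlier ones. Its image then has squared length at least $\tau^2|H|$. The node returns the candidate maximizing $\|Ay\|/|y|_\kappa$, if there is a candidate.

We prove the following by induction from the bottom of the tree. If a node of depth $i$ has a vector $f$ with $|f|_\kappa=1$ and $\|Af\|\ge\theta_i$, then its answer has ratio at least $\tau^2-(h-i)B^{-8}$.

If $|H|>\tau^2\kappa$, the sign vector $y$ has $|y|_\kappa^2\le|H|/\tau^2$, so its ratio is at least $\tau^2$.

Otherwise, the restrictions of $f$ and $Af$ to $H$ each have length at most $\sqrt{|H|}\,\|f\|_\infty\le\tau$. Hence $\|A_\circ f\|\ge\theta_i-2\tau\ge\theta_i/2$, and by (3) the node is not a leaf. Since $\|A_\circ^2f\|\ge\|A_\circ f\|^2$, inequality (4) gives
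$$\frac{\theta_i^4}{16}\le2\sum_g\|M_gf_g\|\,|f_g|_{\kappa'}.$$
We also have
$$\sum_g|f_g|_{\kappa'}^2\le\|f\|^2+B\kappa'\|f\|_\infty^2\le3 .$$
So some $f_g\ne0$ has ratio at least $\theta_i^4/96$ for $M_g$, and at least $\theta_{i+1}$ after rounding. The induction hypothesis applies to that child. By (5), lifting its answer loses at most $B^{-8}$.

At the root, the hypothesis of the theorem provides the required $f$. For the original short product, the answer has ratio at least $B^{-6}-hB^{-8}-B^{-7}\ge N^{-1/r}$. $\square$

## 5 Eigenvectors from starting vectors

PageRank with teleport probability $\alpha$ has two properties that we need. Its output has energy $O(\alpha)$ times the squared length of its input, and it nearly fixes functions whose Rayleigh quotient is much smaller than $\alpha$. The next proposition gives an operator with both properties, in a form that is cheap to use even when $\alpha$ is tiny. Its proof, which uses the squaring chain of Peng and Spielman [15], is in the Appendix.

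**Proposition 1.** *There is an absolute constant $c_0\ge1$ with the following property. Take a graph of volume $N$, possibly disconnected and with loops, and a power of two $\alpha\in[N^{-3},1/2]$. In time $\hat O(N)$ one can construct a positive semidefinite doubly stochastic matrix $R$, as a product of $O(\log N)$ normalized matrices with $\hat O(N)$ nonzero entries each, such that:*

1. *if $z=Rx$, then $\mathcal E(\bar z)+\|z-\bar z\|^2\le c_0\alpha\|x\|^2$;*
2. *if $\lambda(f)\le\beta\alpha$ and $\beta\le1/4$, then $f^TRf\ge(1-2\sqrt\beta)^2\|f\|^2$.*

From now on, set
$$t=\lceil\log_2N\rceil,\qquad \beta=(c/64)^2,\qquad \Gamma=32c_0/\beta=2^{2^{O(r)}}.$$
We search in $R^t$. Using a logarithmic number of steps to absorb a polynomial loss is an idea familiar from small-set expansion [2].

**Lemma 3.** *Suppose that $\alpha\le1/(8c_0)$.*

1. *If $\lambda(f)\le\beta\alpha$, then $\|R^tf\|\ge N^{-c/4}\|f\|$.*
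2. *If $y\neq0$ and $\|R^ty\|\ge\|y\|/N$, then $g=\overline{R^{t+1}y}$ satisfies $\|g\|\ge\|R^ty\|/3$ and $\lambda(g)\le8c_0\alpha$.*

**Proof.** For a unit vector $f$, Jensen's inequality gives
$$f^TR^tf\ge(1-2\sqrt\beta)^{2t}\ge N^{-16\sqrt\beta}=N^{-c/4}.$$

For the second part, let $z=R^{t+1}y$. By log-convexity, $\|z\|\ge N^{-1/t}\|R^ty\|\ge\|R^ty\|/2$. Proposition 1 now gives
$$\mathcal E(g)+\|z-g\|^2\le4c_0\alpha\|z\|^2\le\|z\|^2/2.$$
Thus $\|g\|^2\ge\|z\|^2/2$, and both claims follow. $\square$

**Theorem 4.** *Fix $\varepsilon>0$. Given $G$, a number $\lambda\ge N^{-2}$, and $1\le k\le n$, one can find in time $O(m^{1+\varepsilon}k^2)$ either*

1. *a $k$-dimensional space of functions on which $\lambda(f)\le\Gamma\lambda$, or*
2. *a space of functions of dimension less than $k$, onto which every $f$ with $\lambda(f)\le\lambda$ has a projection of length at least $\|f\|/N$.*

**Proof of Theorem 4.** Let $\alpha$ be the least power of two with $\beta\alpha\ge\lambda$. Then $16c_0\alpha\le\Gamma\lambda$. If $\alpha>1/(8c_0)$, then $\Gamma\lambda>2$, and any $k$-dimensional space will do. Otherwise, apply Theorem 2 to $R^t$.

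In the first outcome, apply the linear map $y\mapsto\overline{R^{t+1}y}$ to the space found. By Lemma 3, this map is injective, and its image has the required property.

In the second outcome, let $f$ be a unit vector with $\lambda(f)\le\lambda$, and let $z$ be its projection onto $Z$. Then
$$N^{-c/4}\le\|R^tf\|\le\|z\|+N^{-c},$$
so $\|z\|\ge1/N$. Return the space $\{\bar x:x\in Z\}$. Since $f^T\bar z=f^Tz$ and $\|\bar z\|\le\|z\|$, the projection of $f$ onto it is at least as long. $\square$

**Corollary 1.** *For $2\le k\le n$, one can find in time $O(m^{1+\varepsilon}k^2)$ a number $\lambda^*\in[\lambda_k,2\Gamma\lambda_k]$ and a $k$-dimensional space on which $\lambda(f)\le\lambda^*$. In particular, in time $O(m^{1+\varepsilon})$ one can find $f\perp\mathbf 1$ with $\lambda(f)\le2\Gamma\lambda_2$, and a cut of conductance at most $2\sqrt{\Gamma\lambda_2}$.*

**Proof.** Start with $\lambda=N^{-2}$, and double it until Theorem 4 gives its first outcome. The second outcome is impossible when $\lambda\ge\lambda_k$, because a $k$-dimensional space has a nonzero vector orthogonal to any space of smaller dimension. So we stop with $\lambda\le2\lambda_k$, and take $\lambda^*=\Gamma\lambda$. For $k=2$, choose $f\perp\mathbf 1$ in the space found, and sweep over it. $\square$

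The second outcome of Theorem 4 supplies a short list of starting vectors. It allows the constant factor to be removed when the bottom of the spectrum is not crowded.

**Corollary 2.** *Let $\rho$ be the number of eigenvalues that are at most $2\Gamma^2\lambda_2$, and let $1/m\le\delta\le1$. Without knowing $\rho$, one can find $f\perp\mathbf 1$ with $\lambda(f)\le(1+\delta)\lambda_2$ in time $O(m^{1+\varepsilon}\rho^2/\delta)$.*

**Proof.** Compute $\lambda^*$ for $k=2$. Apply Theorem 4 with $\lambda=\lambda^*$ and $k=2,4,8,\dots$ until the second outcome occurs; if $k$ exceeds $n$, take the whole space. We stop with $k\le2\rho$. An orthonormal basis of the resulting space contains a vector whose inner product with a unit eigenvector for $\lambda_2$ is at least $N^{-2}$ in absolute value.

Project each basis vector onto $\mathbf 1^\perp$, and run $O(\delta^{-1}\log N)$ steps of inverse iteration from it, as in [19]. Use Fact 4 with relative error $N^{-20}$ in our norm, and return the vector of least Rayleigh quotient.

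For the analysis, scale each step by $\lambda_2$. The exact step then has norm 1 and fixes the eigenvector, so the solver errors total at most $N^{-17}$. From the good starting vector, the component on eigenvalues at most $(1+\delta/2)\lambda_2$ keeps length at least $N^{-2}/2$. The remaining component shrinks to length at most $N^{-10}$. The Rayleigh quotient is therefore at most $(1+\delta/2)\lambda_2+8N^{-16}\le(1+\delta)\lambda_2$. $\square$

## 6 Finding balanced cuts

The cut in Corollary 1 may have tiny volume. Each search processes the whole graph, so we cannot charge its cost to the volume removed, as a local algorithm does. We use Theorem 3 to ensure that each cut is large enough that few searches are needed.

**Lemma 4.** *Take a graph of volume $N$, possibly disconnected and with loops, and numbers $\kappa\ge1$ and $\Phi\in[N^{-2},1/(2\Gamma)]$. Suppose that some set $C$ satisfies $\kappa\le\mathrm{vol}(C)\le3N/4$ and $|\partial C|\le\Phi\,\mathrm{vol}(C)$. Then in time $\hat O(N)$ one can find a set $S$ with*
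$$\kappa N^{-3/r}\le\mathrm{vol}(S)\le N/2,\qquad |\partial S|\le6\sqrt{\Gamma\Phi}\,\mathrm{vol}(S). \tag{7}$$

**Proof.** Let $\alpha$ be the least power of two with $\beta\alpha\ge4\Phi$, so that $8c_0\alpha\le2\Gamma\Phi\le1$. Let $P$ be the Laplacian of the graph on $N$ points given by Fact 1, divided by a constant so that it is normalized. Then $P\mathbf 1=0$, and $\|Px\|=\Omega(\|x\|)$ for $x\perp\mathbf 1$. We apply Theorem 3 to $A=PR^{2t}P$.

To check its hypothesis, let $f=\mathbf 1_C-(\mathrm{vol}(C)/N)\mathbf 1$. We have $\|f\|^2\ge\mathrm{vol}(C)/4$ and $\lambda(f)\le4\Phi$. The vector $x=PR^t\mathbf 1_C=PR^tf$ satisfies $|x|_\kappa\le\sqrt{\mathrm{vol}(C)}$. By Lemma 3, it also satisfies $\|x\|=\Omega(N^{-c/4}\sqrt{\mathrm{vol}(C)})$. Since $\mathbf 1_C^TR^tPx=\|x\|^2$,
$$\|Ax\|\ge\frac{x^TAx}{\|x\|}=\frac{\|R^tPx\|^2}{\|x\|}\ge\frac{\|x\|^3}{\mathrm{vol}(C)}\ge N^{-c}|x|_\kappa .$$

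Theorem 3 therefore returns a vector $y$ with $\|R^tPy\|\ge\|Ay\|\ge N^{-1/r}|y|_\kappa$. Apply Lemma 3 to $Py$. The resulting function $g$ has $\|g\|_\infty\le\|y\|_\infty$, and so
$$g\perp\mathbf 1,\qquad \lambda(g)\le2\Gamma\Phi,\qquad \|g\|^2\ge\tfrac19\,\kappa N^{-2/r}\|g\|_\infty^2 .$$

Subtract a degree-weighted median from $g$. This does not decrease $\|g\|$, and at most doubles $\|g\|_\infty$. Let $p$ be the longer of the positive and negative parts of the result. Its support has volume at most $N/2$, and
$$\|p\|^2\ge\|g\|^2/2,\qquad \lambda(p)\le2\lambda(g),\qquad \|p\|_\infty\le2\|g\|_\infty.$$

Level sets of volume less than $v_0=\|p\|^2/(2\|p\|_\infty^2)$ contribute at most half of the first integral in (1). Hence some level set $S$ of volume at least $v_0$ has
$$|\partial S|\le2\sqrt{2\lambda(p)}\,\mathrm{vol}(S)\le6\sqrt{\Gamma\Phi}\,\mathrm{vol}(S).$$
Finally, $v_0\ge\kappa N^{-2/r}/144\ge\kappa N^{-3/r}$. A sweep finds this set. $\square$

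We combine these cuts by removing them one after another, as in [1, 18].

> **`Spectral-Partition`$(G,\Phi)$:**
> 1. Let $S=\emptyset$.
> 2. Repeat $\lceil2(2m)^{3/r}\rceil$ times, stopping early if $\mathrm{vol}(S)\ge m/2$:
>    - (a) Delete $S$ from $G$, and add loops to restore the remaining degrees.
>    - (b) Run the algorithm of Lemma 4 on this graph, with $2\Phi$ in place of $\Phi$, for each $\kappa=1,2,4,\dots$ up to $m$.
>    - (c) Among the outputs satisfying the corresponding bounds (7), add one of largest volume to $S$, if there is any.
> 3. Return $S$.

**Theorem 5.** *Fix $\varepsilon>0$. Given $G$ and $\Phi\in(0,1]$, one can find in time $O(m^{1+\varepsilon})$ a set $S$ with the following properties:*

**conductance:** *if $S$ is nonempty, then $\Phi(S)\le15\sqrt{\Gamma\Phi}$;*

**balance:** *for every set $C$ with $\mathrm{vol}(C)\le m$ and $\Phi(C)\le\Phi$, both $S$ and $V\setminus S$ have volume at least $\mathrm{vol}(C)/2$.*

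**Proof of Theorem 5.** If $\Phi<1/m$, there is no such set $C$, and we return the empty set. If $\Phi>1/(4\Gamma)$, the conductance bound is trivial. We then add arbitrary vertices until the volume reaches $m/2$, at which point it is at most $3m/2$.

In the remaining case, run `Spectral-Partition`. It makes $\hat O(1)$ calls, each on a graph of volume $N\in(3m/2,2m]$, so its running time is $\hat O(m)$.

Before the last addition, $S$ has volume less than $m/2$, and that addition takes at most half of the remaining volume. Thus $\mathrm{vol}(S)\le5m/4$, and the complement has volume at least $3m/4\ge\frac35\mathrm{vol}(S)$. Every edge of $\partial S$ lies in the boundary of some piece at the time that piece is removed. Therefore
$$\Phi(S)\le\tfrac53\cdot6\sqrt{2\Gamma\Phi}\le15\sqrt{\Gamma\Phi}.$$

Suppose that the final set has $\mathrm{vol}(S)<\mathrm{vol}(C)/2$. Then the loop never stops early. In every round, the set $C'=C\setminus S$ has volume between $\mathrm{vol}(C)/2$ and $m\le3N/4$. Its boundary in the remaining graph has at most $|\partial C|\le2\Phi\,\mathrm{vol}(C')$ edges.

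Lemma 4 therefore applies with some $\kappa\ge\mathrm{vol}(C)/4$, and the round adds volume at least $(2m)^{-3/r}\mathrm{vol}(C)/4$. Summing over the rounds gives $\mathrm{vol}(S)\ge\mathrm{vol}(C)/2$, a contradiction. $\square$

## 7 Deterministic graph partitioning

The table compares algorithms on a graph that has a cut of constant balance and conductance $\Phi$. Constant factors are omitted.

| | Deterministic | Running time | Conductance found |
|---|---|---|---|
| `PageRank-Partition` [1] | no | $m\,\mathrm{polylog}(m)/\Phi$ | $\sqrt\Phi\log m$ |
| Orecchia, Sachdeva, Vishnoi [14] | no | $m\,\mathrm{polylog}(m)$ | $\sqrt\Phi$ |
| Gao et al. [9] | yes | $n^\omega$ | $\sqrt\Phi\log m$ |
| Chuzhoy et al. [7] | yes | $m^{1+\varepsilon}$ | $\Phi(\log m)^{O(1/\varepsilon^2)}$ |
| Chuzhoy [6] | yes | $m^{1+o(1)}$ | $\Phi\,\mathrm{polylog}(m)$ |
| `Spectral-Partition` | yes | $m^{1+\varepsilon}$ | $\sqrt\Phi$ |

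The flow-based algorithms give better cuts when $\Phi$ is below a sufficiently small inverse polylogarithm, but their guarantees are vacuous for constant $\Phi$. Corollary 1 applies at every scale of $\lambda_2$. In particular, it certifies in time $O(m^{1+\varepsilon})$ that a graph with constant spectral gap has constant conductance.

Two questions remain. We do not know how to obtain the factor $1+\delta$ of Corollary 2 in time $O(m^{1+\varepsilon})$ for all graphs, or how to reduce the running time to $m\,\mathrm{polylog}(m)$.

## References

[1] R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. In *FOCS*, 2006.

[2] S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. In *FOCS*, 2010.

[3] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26(5), 2006.

[4] A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 50(4), 2003.

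[5] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, and J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. In *FOCS*, 2018.

[6] J. Chuzhoy. A distanced matching game, decremental APSP in expanders, and faster deterministic algorithms for graph cut problems. In *SODA*, 2023.

[7] J. Chuzhoy, Y. Gao, J. Li, D. Nanongkai, R. Peng, and T. Saranurak. A deterministic algorithm for balanced cut with applications to dynamic connectivity, flows, and beyond. In *FOCS*, 2020. arXiv:1910.08025.

[8] O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *J. Comput. Syst. Sci.*, 22(3), 1981.

[9] Y. Gao, J. Li, D. Nanongkai, R. Peng, T. Saranurak, and S. Yingchareonthawornchai. Deterministic graph cuts in subquadratic time: sparse, balanced, and k-vertex. arXiv:1910.07950, 2019.

[10] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, and D. A. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. In *STOC*, 2016. arXiv:1512.01892.

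[11] J. Li and T. Vaughn. Deterministic spectral sparsification in almost-linear time for dense graphs. arXiv:2608.13910, 2026.

[12] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 7(2), 1986.

[13] M. Mihail. Conductance and convergence of Markov chains: a combinatorial treatment of expanders. In *FOCS*, 1989.

[14] L. Orecchia, S. Sachdeva, and N. K. Vishnoi. Approximating the exponential, the Lanczos method and an Õ(m)-time spectral algorithm for balanced separator. In *STOC*, 2012.

[15] R. Peng and D. A. Spielman. An efficient parallel solver for SDD linear systems. In *STOC*, 2014.

[16] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. Syst. Sci.*, 37(2), 1988.

[17] E. Rozenman and S. Vadhan. Derandomized squaring of graphs. In *RANDOM*, 2005.

[18] D. A. Spielman and S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. In *STOC*, 2004.

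[19] D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 35(3), 2014.

[20] A faster deterministic weak regularity lemma. arXiv:2612.09343, 2026.

## 8 Appendix

Repeated squaring magnifies additive errors, so Proposition 1 needs a relative approximation for Laplacians. We follow the reduction to expanders of Spielman and Teng [18], using Lemma 1 in place of random sampling.

**Proposition 2.** *Let $L$ be the Laplacian of a weighted graph with $N$ vertices, $s$ edges, and weighted degrees at most 1. In time $\hat O(s+N)$ one can find a Laplacian $\tilde L$ with $\hat O(N)$ edges such that*
$$(1-1/B)L-N^{-5}I\preceq\tilde L\preceq L.$$

**Proof.** Merge parallel edges, and round the weights down to $\lceil6\log_2N\rceil$ binary places. This subtracts a Laplacian of norm at most $N^{-5}$. What remains is a sum of $O(\log N)$ simple unweighted graphs, each multiplied by a power of two. We treat each such graph $F$ separately.

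Apply Fact 2 to $F$, then to the edges between parts, and so on. This divides the edges into $O(\log N)$ layers. Each layer is a vertex-disjoint union of graphs of conductance at least $\phi=(\log N)^{-O(r^2)}$.

Let $X$ be one of these graphs, with degrees $d_X$ and Laplacian $L_X$. Set aside the edges having an endpoint with $d_X(v)<\Delta_*$. Over all layers, this sets aside $\hat O(N)$ edges. Split each other vertex $v$ into at most $2d_X(v)/\Delta_*$ copies, each incident with at most $\Delta_*$ of the remaining edges. There are at most $N^2$ copies. Orient these edges arbitrarily, and apply Lemma 1 with $\Delta=\Delta_*$.

On the copies, the form $\sum_{e=(u,v)}\sigma_e(x_u-x_v)^2$ has norm at most $4B^{-9}\Delta_*$, by the bounds on the signed matrix and its line sums. Consequently, for every $x$ on the original vertices,
$$\Big|\sum_{e=(u,v)}\sigma_e(x_u-x_v)^2\Big|\le8B^{-9}\min_{a}\sum_vd_X(v)(x_v-a)^2\le\frac{16B^{-9}}{\phi^2}\,x^TL_Xx,$$
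where the last step is Cheeger's inequality.

In each $X$, keep the smaller sign class with doubled weights, and discard the other. With relative error at most $B^{-8}$, this replaces $F$ by the edges set aside and twice a simple graph having at most half as many edges. Repeat on that graph until it is empty.

After $O(\log N)$ repetitions, there are $\hat O(N)$ edges, and the total relative error is at most $B^{-7}$. Multiplying by $1-B^{-7}$ gives the result. $\square$

**Proof of Proposition 1.** Form a graph on the $N$ points by joining the two points of each nonloop edge, and placing a graph from Fact 1 on every cloud. Let $L_0$ be its Laplacian divided by a constant upper bound on its degrees. For all functions $f$ on $V$ and all $z\in\mathbb R^N$,
$$f^TL_0f\le\mathcal E(f),\qquad \mathcal E(\bar z)+\|z-\bar z\|^2=O(z^TL_0z). \tag{8}$$
The first bound holds because $f$ is constant on clouds. For the second, the expanders control $\|z-\bar z\|^2$, and $\mathcal E(\bar z)$ is at most twice the energy of $z$ on the joining edges plus $4\|z-\bar z\|^2$.

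Write $\alpha=2^{-J}$. Given a Laplacian $L_j$ with degrees at most 1, the matrix $W_j=I-L_j$ is symmetric and doubly stochastic. If $w_u$ denotes its column $u$, then
$$I-W_j^2=\sum_u\left(\mathrm{diag}(w_u)-w_uw_u^T\right).$$
Each summand is a Laplacian of the kind in Fact 3. Apply that fact with $\gamma=1/B$, and then apply Proposition 2 to the sum. In time $\hat O(N)$ this gives a Laplacian $L_{j+1}$, with $\hat O(N)$ edges, such that
$$(1-2/B)(I-W_j^2)-N^{-5}I\preceq L_{j+1}\preceq I-W_j^2 . \tag{9}$$
The upper bound shows that its degrees are at most 1, so the construction can continue. Set
$$T_j=\frac{I+W_j}{2},\qquad M=T_0T_1\cdots T_{J-1},\qquad R=MM^T.$$

For the first property, let $a=1/(2-4/B)$. By (9),
$$T_jL_jT_j=\tfrac14(I-W_j^2)(I+W_j)\preceq\tfrac12(I-W_j^2)\preceq a\,(L_{j+1}+N^{-5}I).$$
Iterating, and using $L_J\preceq2I$ and $a^J\le2\alpha$, we obtain
$$M^TL_0M\preceq(4\alpha+2N^{-5})I\preceq5\alpha I.$$
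So $z=Rx$ satisfies $z^TL_0z\le5\alpha\|x\|^2$, and (8) gives the first property.

For the second, (9) gives $L_{j+1}\preceq I-W_j^2\preceq2L_j$. If $\|f\|=1$ and $\lambda(f)\le\beta\alpha$, it follows that
$$\|f-T_jf\|^2=\tfrac14f^TL_j^2f\le\tfrac12f^TL_jf\le2^{j-1}\beta\alpha .$$
Every $T_j$ has norm at most 1, so
$$\|f-M^Tf\|\le\sum_{j<J}\|f-T_jf\|\le2\sqrt\beta.$$
Therefore $f^TRf=\|M^Tf\|^2\ge(1-2\sqrt\beta)^2$. $\square$
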